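# WEIGHTED $L_p$ NORMS OF THE BOOTSTRAPPED EMPIRICAL AND QUANTILE PROCESSES WITHOUT STRONG APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the limit theorem of Alvarez-Andrade and Bouzebda for weighted $L_p$ functionals of the bootstrapped uniform empirical and quantile processes, where $1\le p<\infty$ and the weight $q$ satisfies $\int_0^{1/2}s^{p/2}/q(s)\,ds<\infty$. The proof combines one moment inequality with the finite-dimensional central limit theorem, and uses neither a Gaussian coupling nor a functional limit theorem. For samples of size $n$, it allows any resample size $m\to\infty$ for the empirical process, and $m=O(n)$ for the quantile process. We show that the latter condition cannot be weakened if all such weights are allowed. For $m=O(n)$, the argument also yields the companion theorem on tail integrals with regularly varying weights.

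*2000 Mathematics Subject Classification.* Primary 60F05; Secondary 62G09, 62G30.

*Key words and phrases.* Bootstrap; Empirical processes; Quantile processes; Weighted $L_p$ norms; Brownian bridge.

## 1. Introduction

Efron's bootstrap [11] estimates the law of a statistic by resampling from the data. Bickel and Freedman [3] proved that the bootstrapped empirical and quantile processes have the same Gaussian limits as the original ones. This does not settle the behavior of integrals against weights that are unbounded near zero, because such integrals are not continuous in the uniform norm.

For the ordinary uniform processes, these integrals were studied by Csörgő and Horváth [8], and necessary and sufficient conditions were given in [9]. The bootstrap version is Theorem 3.2 of Alvarez-Andrade and Bouzebda [1]. Their paper covers several separate topics. We take this theorem, with which their abstract and their proofs begin, as its main result. We also prove its companion, Theorem 3.4 of [1]. The remaining results of [1] are not considered here.

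The proof in [1] starts from the weighted approximation of the bootstrapped processes by Brownian bridges due to S. Csörgő and Mason [10], and most of the work lies in that approximation. It rests on the construction of [7], which in turn used the Komlós–Major–Tusnády theory [13]. Later constructions avoid [13] (see the discussion in [15]), but they still require an embedding with a rate that is uniform in a weighted supremum norm.

We show that no supremum has to be controlled. Each bootstrapped process is built by composing two independent uniform empirical or quantile functions, so a single inequality for increments (Lemma 4.1) describes it at each fixed point. An integral is close to an average over finitely many random points (Lemma 4.2), so this pointwise information is enough. Both lemmas are proved in full. Apart from basic integration theory, the proof of the main theorem uses only the multivariate central limit theorem and the representation of uniform order statistics by exponential variables.

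The ingredients have a history. The composition representation is that of [10]. The principle that finite-dimensional convergence and moment bounds imply convergence of integral functionals goes back at least to Grinblat [12] and Cremers and Kadelka [6]; see also [5]. Lemma 4.2 is a variant of their results, proved by the usual Monte Carlo variance bound, and we claim no priority for it. Moment inequalities were applied to integral functionals of empirical processes of dependent data by Shao and Yu [14]. Beare and Kaji [2] treat the quantile process and its bootstrap in $L_1(0,1)$ by the delta method, starting from a central limit theorem in $L_1(\mathbb R)$. Our contribution is the reduction of the bootstrap theorems of [1] to two elementary lemmas, together with the exact condition on $m$ in the quantile case.

Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

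## 2. Some preliminary facts

Let $U_1,U_2,\ldots,\xi_1,\xi_2,\ldots$ be independent random variables, uniform on $(0,1)$. Write $U_{j,n}$ and $\xi_{j,m}$ for the order statistics of the first $n$ and $m$ terms of the two sequences, with $U_{0,n}=\xi_{0,m}=0$. Let $\mathbb U_n$ and $E_m$ be the corresponding empirical distribution functions. For $0\le s\le1$, put
$$\mathbb U_n^{-1}(s)=U_{\lceil ns\rceil,n},\qquad E_m^{-1}(s)=\xi_{\lceil ms\rceil,m},$$
$$e_m(s)=m^{1/2}(E_m(s)-s),\qquad k_m(s)=m^{1/2}(s-E_m^{-1}(s)).$$
The resample $\mathbb U_n^{-1}(\xi_1),\ldots,\mathbb U_n^{-1}(\xi_m)$ has distribution and quantile functions
$$\mathbb U_{m,n}=E_m\circ\mathbb U_n,\qquad \mathbb U_{m,n}^{-1}=\mathbb U_n^{-1}\circ E_m^{-1}.$$
The bootstrapped empirical and quantile processes are
$$\alpha_{m,n}=m^{1/2}(\mathbb U_{m,n}-\mathbb U_n),\qquad \beta_{m,n}=m^{1/2}(\mathbb U_n^{-1}-\mathbb U_{m,n}^{-1}).$$
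Throughout, $m=m(n)\to\infty$ and $N=m\wedge n$. As in [1], convergence refers to the joint law of the sample and the resample. We denote by $W$ a standard Wiener process, by $B$ a Brownian bridge, and by $\|Z\|_r$ the norm $(\mathbb E|Z|^r)^{1/r}$.

Let $S_j$ be the partial sums of independent standard exponential variables, with $S_0=0$. It is classical (see [16]) that
$$(U_{j,n})_{j\le n}\overset{\mathscr D}{=}(S_j/S_{n+1})_{j\le n},\quad\text{and the latter vector is independent of }S_{n+1}.\tag{2.1}$$
Both facts follow by a change of variables in the joint density $e^{-x_{n+1}}\mathbb 1\{0<x_1<\dots<x_{n+1}\}$ of $S_1,\ldots,S_{n+1}$. In particular, as processes,
$$k_m(s)\overset{\mathscr D}{=}\frac{m}{S_{m+1}}\cdot\frac{sS_{m+1}-S_{\lceil ms\rceil}}{m^{1/2}}.\tag{2.2}$$
Since $sW(1)-W(s)$ is a Brownian bridge, the multivariate central limit theorem, applied directly to $e_m$ and through (2.2) to $k_m$, shows that
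$$\text{the finite-dimensional distributions of }e_m\text{ and of }k_m\text{ converge to those of }B.\tag{2.3}$$

## 3. The limit laws of the weighted $L_p$ functionals

Fix $1\le p<\infty$, and let $\zeta_m\ge1$ satisfy $\zeta_m\to\infty$ and $\zeta_m/m\to0$. Let $q$ be a positive measurable function on $(0,1/2]$ such that
$$\int_0^{1/2}\frac{s^{p/2}}{q(s)}\,ds<\infty.\tag{3.1}$$

Two conventions are needed. First, the random limits of integration in [1] are written with a symbol $U_{m,n}$, which can be read as $\mathbb U_{m,n}^{-1}$ or as $\mathbb U_{m,n}$. We cover both readings by letting $V_{m,n}$ denote either function. Second, $V_{m,n}(1/2)$ may exceed $1/2$. We therefore continue $1/q$ to $(1/2,1]$ by any nonnegative integrable function, for instance zero.

The following result contains Theorem 3.2 of [1].

**Theorem 3.1.** *Assume (3.1). For every sequence $m=m(n)\to\infty$,*
$$\int_{V_{m,n}(\zeta_m/m)}^{V_{m,n}(1/2)}\frac{|\alpha_{m,n}(s)|^p}{q(s)}\,ds\to_{\mathscr D}\int_0^{1/2}\frac{|B(s)|^p}{q(s)}\,ds,\tag{3.2}$$
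$$\int_{V_{m,n}(1/m)}^{V_{m,n}(\zeta_m/m)}\frac{|\alpha_{m,n}(s)|^p}{q(s)}\,ds\to_{\mathbb P}0.\tag{3.3}$$
*If moreover $m=O(n)$, then*
$$\int_{\zeta_m/m}^{1/2}\frac{|\beta_{m,n}(s)|^p}{q(s)}\,ds\to_{\mathscr D}\int_0^{1/2}\frac{|B(s)|^p}{q(s)}\,ds,\tag{3.4}$$
$$\int_{1/(m+1)}^{\zeta_m/m}\frac{|\beta_{m,n}(s)|^p}{q(s)}\,ds\to_{\mathbb P}0.\tag{3.5}$$

The proof in [1] uses an approximation stated under the two-sided condition $C_1m\le n\le C_2m$, numbered (3.8) there, although the condition is not repeated in the theorem. We keep only half of it, and only for the quantile process. That half is necessary.

**Proposition 3.1.** *If $\limsup_{n\to\infty} m/n=\infty$, then there is a weight $q$ satisfying (3.1) for which (3.4) and (3.5) cannot both hold.*

The next result contains Theorem 3.4 of [1], whose proof there uses the same two-sided condition. Let $L$ be positive and measurable on $(0,1/2]$ and slowly varying at zero, that is, $L(at)/L(a)\to1$ as $a\downarrow0$ for every $t>0$.

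**Theorem 3.2.** *Let $\nu<1+p/2$ and $a=\zeta_m/m$. If $m=O(n)$, then*
$$a^{\nu-p/2-1}L(a)\int_{1/(m+1)}^{a}\frac{|\beta_{m,n}(s)|^p}{s^\nu L(s)}\,ds\to_{\mathscr D}\int_0^1t^{-\nu}|W(t)|^p\,dt.$$
*If $na\to\infty$, and in particular if $m=O(n)$, then*
$$a^{\nu-p/2-1}L(a)\int_{V_{m,n}(1/(m+1))}^{V_{m,n}(a)}\frac{|\alpha_{m,n}(s)|^p}{s^\nu L(s)}\,ds\to_{\mathscr D}\int_0^1t^{-\nu}|W(t)|^p\,dt.$$

## 4. Proofs

Put $r=2p$. The letter $C$ denotes constants that depend only on $p$ and, in statements about $\beta_{m,n}$, on $\sup_n m/n$.

**Lemma 4.1.** *Let $H$ be $\mathbb U_n$ or $\mathbb U_n^{-1}$, let $s\in[0,1]$, and let $T$ be a $[0,1]$-valued random variable independent of $H$. Then*
$$\|H(T)-H(s)-(T-s)\|_r\le C\Big\{\Big(\frac{\|T-s\|_r}{n}\Big)^{1/2}+\frac1n\Big\}.\tag{4.1}$$

*Proof.* By conditioning on $T$ and using $\||T-s|^{1/2}\|_r\le\|T-s\|_r^{1/2}$, we may take $T=t$ constant. By symmetry we may assume $h=t-s\ge0$. Put $D=H(t)-H(s)$.

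Let $Z$ be a binomial variable, or one of the sums $S_d$, and let $\lambda$ be its mean. The explicit moment generating functions give $\mathbb Ee^{\theta(Z-\lambda)}\le e^{\lambda\theta^2}$ for $|\theta|\le1/2$. Taking $\theta=\pm(2+\sqrt\lambda)^{-1}$ gives $\mathbb E\exp\{|Z-\lambda|/(2+\sqrt\lambda)\}\le2e$, and so
$$\|Z-\lambda\|_r\le C(1+\sqrt\lambda).$$

If $H=\mathbb U_n$, then $nD$ is binomial with mean $nh$, and (4.1) follows.

If $H=\mathbb U_n^{-1}$, put $d=\lceil nt\rceil-\lceil ns\rceil$. By (2.1), $D$ is distributed as $R=S_d/S_{n+1}$, and $\mathbb E(S_d\mid R)=(n+1)R$. Jensen's inequality yields
$$\|(n+1)D-d\|_r\le\|S_d-d\|_r\le C(1+\sqrt d).$$
Since $|d-(n+1)h|\le2$, we again obtain (4.1). □

The lemma applies equally to $E_m$ and $E_m^{-1}$, with $m$ in place of $n$. Taking $s=0$ and $T=t$, we record that
$$\|H(t)-t\|_r\le C\{(t/n)^{1/2}+1/n\},\qquad\text{and hence}\qquad\|H(t)\|_r\le C(t+1/n).\tag{4.2}$$

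**Lemma 4.2.** *Let $\mu$ be a finite measure without atoms on $I=(0,c]$, and let $Y_n$, $1\le n\le\infty$, be nonnegative jointly measurable processes on $I$. Suppose that*

(i) *the finite-dimensional distributions of $Y_n$ converge to those of $Y_\infty$;*

(ii) *for each $\delta\in(0,1)$ there are $K<\infty$ and events $A_n$ such that $\mathbb P(A_n^c)\le\delta$ and $\mathbb E[Y_n(s)^2\mathbb 1_{A_n}]\le K$ for all $s\in I$ and $n\le\infty$.*

*If random variables $0\le u_n\le v_n\le c$ converge in probability to constants $u$ and $v$, then*
$$\int_{u_n}^{v_n}Y_n\,d\mu\to_{\mathscr D}\int_u^vY_\infty\,d\mu.$$

*Proof.* By (ii), $\int_IY_n^2\,d\mu=O_{\mathbb P}(1)$. The $\mu$-measure of the symmetric difference of $(u_n,v_n]$ and $(u,v]$ tends to zero in probability. By the Cauchy–Schwarz inequality, we may therefore replace $u_n,v_n$ by $u,v$. If $\mu((u,v])=0$, we are done. Otherwise, restrict $\mu$ to $(u,v]$ and normalize it to be a probability measure.

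Let $\tau_1,\ldots,\tau_\ell$ be independent points with law $\mu$, independent of everything else, and set
$$J_n=\int Y_n\,d\mu,\qquad J_{n,\ell}=\frac1\ell\sum_{i=1}^\ell Y_n(\tau_i).$$
Conditioning on $Y_n$ and $\mathbb 1_{A_n}$ gives $\mathbb E[(J_{n,\ell}-J_n)^2\mathbb 1_{A_n}]\le K/\ell$ for all $n\le\infty$. Let $f$ be a $1$-Lipschitz function with $|f|\le1$. Conditioning on the $\tau_i$, we see from (i) and bounded convergence that $\mathbb Ef(J_{n,\ell})\to\mathbb Ef(J_{\infty,\ell})$. Hence
$$\limsup_{n\to\infty}|\mathbb Ef(J_n)-\mathbb Ef(J_\infty)|\le4\delta+2(K/\ell)^{1/2}.$$
Let $\ell\to\infty$ and then $\delta\to0$. □

### Proof of Theorem 3.1

We apply Lemma 4.2 on $(0,1]$ with the finite measure $\mu(ds)=s^{p/2}\,ds/q(s)$ and
$$Y_n(s)=\frac{|X_n(s)|^p}{s^{p/2}},\qquad Y_\infty(s)=\frac{|B(s)|^p}{s^{p/2}},$$
where $X_n(s)$ is either $\alpha_{m,n}(s)$ or $\beta_{m,n}(s)\mathbb 1\{s\ge1/(m+1)\}$. In the second case we assume $m=O(n)$.

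*Condition* (i). The definitions give
$$\alpha_{m,n}(s)-e_m(s)=m^{1/2}\{E_m(T)-E_m(s)-(T-s)\}\quad\text{with }T=\mathbb U_n(s),$$
$$k_m(s)-\beta_{m,n}(s)=m^{1/2}\{\mathbb U_n^{-1}(T)-\mathbb U_n^{-1}(s)-(T-s)\}\quad\text{with }T=E_m^{-1}(s).$$
In each line, $T$ is independent of the function applied to it. We use (4.1) and bound $\|T-s\|_r$ by (4.2). This gives
$$\|\alpha_{m,n}(s)-e_m(s)\|_r\le C\{(s/N)^{1/4}+m^{-1/2}\}\le C(s/N)^{1/4}\quad\text{for }s\ge\frac1N,\tag{4.3}$$
$$\|\beta_{m,n}(s)-k_m(s)\|_r\le C\Big\{\Big(\frac mn\Big)^{1/2}\Big(\frac sm\Big)^{1/4}+\frac{m^{1/2}}n\Big\}\le C(s/m)^{1/4}\quad\text{for }s\ge\frac1{m+1}.\tag{4.4}$$
Both bounds tend to zero for fixed $s$, so (i) follows from (2.3).

*Condition* (ii). The Gaussian process $Y_\infty^{\,}$ is built from satisfies $\|B(s)\|_r\le Cs^{1/2}$, which settles $n=\infty$. By (4.2) and (4.4),
$$\|\beta_{m,n}(s)\|_r\le C\{s^{1/2}+m^{-1/2}+(s/m)^{1/4}\}\le Cs^{1/2}\quad\text{for }s\ge\frac1{m+1}.\tag{4.5}$$
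Since $r=2p$, this is (ii) for the quantile process, with no exceptional event.

For the empirical process, take $A_n=A'\cap A''$, where
$$A'=\{U_{1,n}>\delta/(2n)\},\qquad A''=\{\xi_{1,m}>\delta/(2m)\}.$$
Then $\mathbb P(A_n^c)\le\delta$. On $A'$ we have $\mathbb U_n(s)=0$ for $s\le\delta/(2n)$. On $A''$ we have $|e_m(t)|=m^{1/2}t\le t^{1/2}$ for $t\le\delta/(2m)$. Using (4.2) for the larger values of $s$ and $t$, we find that for all $s,t\in[0,1]$,
$$\|\mathbb U_n(s)\mathbb 1_{A'}\|_r\le C_\delta\, s,\qquad\|e_m(t)\mathbb 1_{A''}\|_r\le C_\delta\, t^{1/2}.$$
Now $\alpha_{m,n}=e_m\circ\mathbb U_n$, so conditioning on the $U_i$ yields
$$\|\alpha_{m,n}(s)\mathbb 1_{A_n}\|_r\le C_\delta\|\mathbb U_n(s)\mathbb 1_{A'}\|_r^{1/2}\le C_\delta^{3/2}s^{1/2}.\tag{4.6}$$
This is (ii) for the empirical process.

*The limits of integration.* Under either reading, $V_{m,n}(t)=H(T)$, where $T$ is the value at $t$ of an empirical distribution or quantile function independent of $H$. Bound $H(T)-T$ by (4.1) with $s=0$, and bound $T-t$ and $T$ by (4.2). We get
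$$\|V_{m,n}(t)-t\|_r\le C\{(t/N)^{1/2}+1/N\}.\tag{4.7}$$
Thus the limits of integration converge in probability to $0$ and $1/2$ in (3.2) and (3.4), and to $0$ and $0$ in (3.3) and (3.5). Lemma 4.2 gives all four assertions. □

### Proof of Proposition 3.1

Choose $2\le n_1<n_2<\cdots$ such that $m_j=m(n_j)$ satisfies $m_j\ge2n_j$ and $(m_j/n_j)^{p/2}\ge4^j$. Put $I_j=(1/n_j-1/m_j,\,1/n_j]$, which is contained in $[1/(m_j+1),1/2]$. Define $q$ by
$$\frac{s^{p/2}}{q(s)}=1+\sum_{j\ge1}2^{-j}m_j\mathbb 1_{I_j}(s).$$
The sum is finite at every $s>0$, and (3.1) holds.

Write $n=n_j$ and $m=m_j$. The variable $mE_m(1/n)$ is binomial, with variance tending to infinity. By the central limit theorem, the event $\{mE_m(1/n)<m/n-1\}$ has probability tending to $1/2$. On this event, every $s\in I_j$ satisfies $s\le1/n<E_m^{-1}(s)$, and hence $|\beta_{m,n}(s)|\ge m^{1/2}(U_{2,n}-U_{1,n})$. It follows that, on this event,
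$$\int_{1/(m+1)}^{1/2}\frac{|\beta_{m,n}(s)|^p}{q(s)}\,ds\ge2^{-j}\Big(\frac mn\Big)^{p/2}\{n(U_{2,n}-U_{1,n})\}^p\ge2^j\{n(U_{2,n}-U_{1,n})\}^p.$$
By (2.1), $n(U_{2,n}-U_{1,n})$ has an exponential limit law. The left side, which is the sum of the integrals in (3.4) and (3.5), is therefore not bounded in probability. □

### Proof of Theorem 3.2

In both cases $Na\to\infty$. Fix $0<\eta<1+p/2-\nu$, and let $X_n$ be as in the proof of Theorem 3.1. For large $n$ and $t\in(0,2]$, put
$$w_n(t)=t^\eta\frac{L(a)}{L(at)},\qquad Y_n(t)=\frac{|X_n(at)|^p}{(at)^{p/2}}\,w_n(t),\qquad Y_\infty(t)=\frac{|W(t)|^p}{t^{p/2}}\,t^\eta.$$
Let $\mu(dt)=t^{p/2-\nu-\eta}\,dt$, a finite measure on $(0,2]$. After the substitution $s=at$, each expression in the theorem becomes an integral of $Y_n$ against $\mu$. By (4.7), its limits of integration tend in probability to $0$ and $1$. In particular, they lie in $[0,2]$ with probability tending to one.

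Slow variation gives $w_n(t)\to t^\eta$. Potter's bound [4, Theorem 1.5.6] states that $L(x)/L(y)\le2\max\{(x/y)^\eta,(y/x)^\eta\}$ for all sufficiently small $x,y>0$. Hence $w_n\le2\cdot4^\eta$ for large $n$, and condition (ii) of Lemma 4.2 follows from (4.5) and (4.6).

It remains to check (i). By (4.3) and (4.4), replacing $a^{-1/2}X_n(at)$ by $a^{-1/2}e_m(at)$ or $a^{-1/2}k_m(at)$, respectively, causes an error of norm at most $C(t/(Na))^{1/4}$, which tends to zero.

The process $a^{-1/2}e_m(at)$ is a sum of independent centered terms bounded by $\zeta_m^{-1/2}$, and its covariance is $t\wedge t'-att'$. By Lindeberg's theorem, its finite-dimensional distributions converge to those of $W$. For the quantile process, (2.2) and $S_{m+1}=m+O_{\mathbb P}(m^{1/2})$ give
$$a^{-1/2}k_m(at)\overset{\mathscr D}{=}\frac m{S_{m+1}}\Big\{\frac{\zeta_mt-S_{\lceil\zeta_mt\rceil}}{\zeta_m^{1/2}}+O_{\mathbb P}(a^{1/2})\Big\},$$
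and the finite-dimensional distributions of the right side converge to those of $-W$. Thus (i) holds, and Lemma 4.2 completes the proof. □
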